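# Efficient learning determines the eigenspectrum of a population code

Claude

*Autonomous unpublished manuscript*

## 1. Relating eigenspectrum decay to learning

A population code assigns a vector of firing rates to every stimulus. Each ensemble of stimuli then gives the code an eigenspectrum, the variances $\lambda_1\ge\lambda_2\ge\dots$ of its principal components. Stringer et al. [1] proved that a differentiable code for a $d$-dimensional ensemble has $\lambda_n=o(n^{-1-2/d})$. In visual cortex they measured exponents close to $1+2/d$, for ensembles of several dimensions. Their theorem accounts for half of this observation. Smoothness allows any faster decay, so it does not say why one circuit should reach the bound on one ensemble after another.

Here we show that the exponent is fixed by learning. As in Ref. [1], section 2.4, the code is held constant and a downstream population reads it out with the delta rule. We exhibit a single code for which this rule, with nothing tuned, is within a logarithmic factor of the best possible learner on **every** stimulus ensemble. We then prove that **every** code with even a weak form of this property has $\lambda_n=n^{-1-2/d+o(1)}$ on every $d$-dimensional ensemble. This second result does not assume that the code is smooth, or even continuous.

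### 1.1 Why can't eigenspectra decay faster?

An informal calculation shows where the exponent comes from. On each trial, the delta rule removes on average at most a fraction $\lambda_n$ of its error along the $n^{th}$ principal component. If $\lambda_n=n^{-\alpha}$, about $T^{1/\alpha}$ components can therefore be learned in $T$ trials. An optimal learner of Lipschitz functions in dimension $d$ fits about $T^{d/(d+2)}$ parameters [2]. With fewer it misses detail, and with more it fits noise. The two counts agree when $\alpha=1+2/d$.

Faster decay cannot be offset by raising the learning rate, which is limited by stability. Slower decay could be offset by lowering the rate to $T^{-\theta}$, giving $\alpha=(1-\theta)(1+2/d)$. But if $\theta>0$ this exponent falls below 1 for large $d$, and the population would need infinite variance.

This calculation assumes that the leading principal components are the right functions to learn. Most of our work goes into showing that one code can achieve this for all ensembles at once.

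### 1.2 Codes, tasks and readouts

Stimuli are points of the unit sphere $\mathcal S$ of $\ell^2$, for example contrast-normalized images with any number of pixels. An *ensemble* is any Borel probability measure $\mu$ on $\mathcal S$, and $\|g\|_\mu^2=\mathbb E_{s\sim\mu}\|g(s)\|^2$.

A *code* is a Borel map $\phi$ from $\mathcal S$ to a separable Hilbert space, with $\|\phi(s)\|\le1$. Its kernel is $K(s,s')=\langle\phi(s),\phi(s')\rangle$. Its eigenspectrum on $\mu$ is that of $\mathbb E_s[\phi(s)\phi(s)^\top]$. We write $u_n$ for the eigenvectors, and $v_n=\langle\phi,u_n\rangle/\sqrt{\lambda_n}$ for the kernel eigenfunctions.

A *task* is a 1-Lipschitz map $f:\mathcal S\to\ell^2$ with $\|f(s)\|\le1$. It gives the desired response of the downstream population. On trial $t$ the learner receives $s_t\sim\mu$ and $y_t=f(s_t)+\nu_t$. Trials are independent and identically distributed, with $\mathbb E[\nu_t|s_t]=0$ and $\mathbb E[\|\nu_t\|^2|s_t]\le1$. The delta rule is

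$$W_0=0,\qquad W_t=W_{t-1}+\eta_t\big(y_t-W_{t-1}\phi(s_t)\big)\phi(s_t)^\top,\qquad \hat f=\sum_{t=0}^T\omega_tW_t\phi .$$

A *schedule* specifies, for each $T$, deterministic learning rates $\eta_t\in[0,1]$ and averaging weights $\omega_t\ge0$ that sum to 1. The *standard schedule* has $\eta_t=1$ and averages $W_0,\dots,W_{T-1}$ equally.

Let $R(\mu,T)$ be the supremum of $\mathbb E\|\hat f-f\|^2_\mu$ over tasks and noise distributions. Let $R^*(\mu,T)$ be the infimum of the same worst-case error over all learning algorithms, including those that know $\mu$. A code and schedule are *efficient on* $\mu$ if

$$R(\mu,T)\le T^{o(1)}R^*(\mu,T)\qquad\text{as }T\to\infty .$$

A code is *universal* if one schedule makes it efficient on every ensemble.

Let $\delta_n$ be the infimum of $\mathbb E_s[\operatorname{dist}(s,Z)^2]$ over sets $Z\subset\mathcal S$ of at most $n$ points. We say that $\mu$ has *dimension* $d\in(0,\infty)$ if $\delta_n=n^{-2/d+o(1)}$. This is the quantization dimension [3]. It equals the manifold dimension for a positive continuous density on a compact smooth manifold, and it also applies to fractal ensembles.

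Finally, a code is *isotropic* if $K(s,s')=\sum_{k\ge0}a_k\langle s,s'\rangle^k$ with $a_k\ge0$. We call it *critical* if $(k+1)^2a_k$ lies between two positive constants.

Throughout, $T\ge2$, and $C$ denotes an absolute constant that may change from line to line.

### 1.3 Summary of results

Theorem 1 is an approximation theorem. On any ensemble, every task can be read out from a critical code accurately and with small weights.

Theorem 2 deduces that critical codes are universal. Under the standard schedule, $R(\mu,T)$ is at most a constant times $\log T\cdot R^*(\mu,T)$, for all $\mu$ and $T$. The constant does not depend on the ensemble or on any notion of dimension. Example 1 shows that $\log T$ is the exact worst-case factor for these codes. Corollary 2.1 gives a Lipschitz code with factor $\log^3T$.

Theorem 3 derives the power law. Efficiency on a single ensemble of dimension $d$ forces $\lambda_n\ge n^{-1-2/d-o(1)}$, which reverses the inequality of Ref. [1]. Universality forces equality.

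Example 2 considers neurons with random weights and firing rate $(\text{input})_+^p$. They form a universal code if and only if $p=1/2$. Theorem 4 shows that $T\log T$ such neurons suffice for $T$ trials.

### 1.4 Relation to earlier work

Bordelon and Pehlevan [4] related the kernel of a population code to the tasks that it learns quickly. Tatsukawa and Teramae [5] explained the critical exponent differently, by a balance between Fisher information and energy.

For a given regular distribution, the need to match a kernel's spectrum to the smoothness of its target is well known [6, 7]. So is the fact that one pass of stochastic gradient descent is too slow when the spectrum decays too fast [8, 9]. The first part of section 1.1 is this familiar argument.

The closest precedent for theorem 2 that we know is by Rosa et al. [10]. They showed that a fixed Matérn process adapts to the dimension of a smooth submanifold. They assume a density bounded above and below, and targets of smoothness greater than $d/2$, which excludes the Lipschitz class when $d\ge2$. Their constants depend on the manifold and the ambient dimension. Results for sets of given Minkowski dimension [11, 12] adapt a bandwidth to the data, and have logarithmic factors whose power grows with the ambient dimension. For Hilbert-valued Lipschitz maps, Liu [13] found sharp rates under known product distributions. Theorem 2 assumes nothing about the distribution and adapts no parameter. Theorem 3 assumes nothing about the code's eigenfunctions.

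## 2. Analysis of the delta rule

Fix $\mu$ and $T$. For any square-integrable Hilbert-valued map $\phi$, define

$$V(\phi)=\sum_n\min(\lambda_n,1/T),\qquad B(\phi,f)=\inf_W\Big\{\|f-W\phi\|_\mu^2+\|W\|^2/T\Big\},$$

where $\|W\|$ is the Hilbert–Schmidt norm. These will bound the variance and bias of the readout. Since principal components give the best approximations of each rank,

$$V(\phi)=\min_U\Big\{\frac{\dim U}T+\|\phi-\Pi_U\phi\|_\mu^2\Big\}=\min_P\Big\{\frac{\operatorname{rank}P}T+\|\phi-P\phi\|_\mu^2\Big\}.\tag{1}$$

Here $\Pi_U$ projects each coordinate of $\phi$ onto a subspace $U\subset L^2(\mu)$, and $P$ is an orthogonal projection of the response space. It follows that $V(\phi\oplus\psi)\le V(\phi)+V(\psi)$. Equality holds if $\phi$ and $\psi$ have disjoint supports, because the two spectra are then merged.

We write $K'\preceq K$ if $K-K'$ is positive semidefinite. If $K'\preceq AK$ with $A\ge1$, then $\phi'$ is the image of $\phi$ under a linear map of norm at most $\sqrt A$. Hence

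$$V(\phi')\le A\,V(\phi),\qquad B(\phi,f)\le A\,B(\phi',f).\tag{2}$$

A task is itself a Lipschitz code, and has its own eigenspectrum. Our central quantity measures how high-dimensional such a code can be:

$$M=M(\mu,T)=\sup_{\text{tasks }f}V(f).$$

A constant task shows that $M\ge1/T$. We will often use Kirszbraun's theorem [14]: a 1-Lipschitz map from a subset of one Hilbert space into another has a 1-Lipschitz extension to the whole space. Projecting onto the unit ball preserves the bound $\|f\|\le1$.

### 2.1 What the delta rule can learn

Our upper bound combines two standard arguments [15, 16].

**Lemma 1.** *Under the standard schedule, $\mathbb E\|\hat f-f\|_\mu^2\le4B(\phi,f)+2V(\phi)$.*

*Proof.* Write $\phi_t=\phi(s_t)$. By linearity $W_t=W'_t+W''_t$, where $W'_t$ is trained on $f(s_t)$ and $W''_t$ on $\nu_t$. The second part has mean zero given the stimuli, so the two mean squared errors add.

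For any $W$, put $e_t=f(s_t)-W'_{t-1}\phi_t$ and $r_t=f(s_t)-W\phi_t$. Then

$$\|W'_t-W\|^2-\|W'_{t-1}-W\|^2\le2\langle e_t,r_t-e_t\rangle+\|e_t\|^2\le2\|r_t\|^2-\tfrac12\|e_t\|^2 .$$

Summing over $t$, taking expectations and using convexity bounds the first error by $4B(\phi,f)$.

Next let $\Gamma_t=\mathbb E[W_t''^\top W''_t]$. If $\Gamma_{t-1}\preceq I$, then $\Gamma_t\preceq\mathbb E[(I-\phi_t\phi_t^\top)^2+\phi_t\phi_t^\top]\preceq I$. Thus $\Gamma_t\preceq I$ for all $t$. For $t\ge t'$, the mean of $W''_tu_n$ given the first $t'$ trials is $(1-\lambda_n)^{t-t'}W''_{t'}u_n$. The second error is therefore at most

$$\sum_n\frac{\lambda_n}{T^2}\sum_{0\le t,t'<T}(1-\lambda_n)^{|t-t'|}\le\sum_n\min(\lambda_n,2/T)\le2V(\phi).\qquad\square$$

### 2.2 What it cannot learn

Every schedule acts as a threshold on eigenvalues. Components above the threshold collect noise, and those below it remain largely unlearned.

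**Lemma 2.** *Each schedule has thresholds $\tau_T\in[1/(2T),\infty]$, independent of the code and the ensemble, with the following property. Let $N_T$ be the number of eigenvalues $\lambda_n\ge\tau_T$, and let $U_T$ be the span of their eigenfunctions. Then*

$$R(\mu,T)\ge\frac{N_T}{4T},\qquad R(\mu,T)\ge\frac14\sup_{\text{tasks }f}\|f-\Pi_{U_T}f\|_\mu^2 .$$

*Proof.* Taking expectations in the update gives, for any bounded target $f$,

$$\mathbb E\hat f=\sum_nh(\lambda_n)\,\mathbb E_s[f(s)v_n(s)]\,v_n,\qquad h(\lambda)=\sum_t\omega_t\Big(1-\prod_{i\le t}(1-\eta_i\lambda)\Big).\tag{3}$$

On $[0,1]$ the function $h$ is continuous and non-decreasing, and $0\le h(\lambda)\le T\lambda$. Let $\tau_T$ be the first point at which it reaches $1/2$, or $\infty$ if there is none. The second inequality follows because the error is at least $\|f-\mathbb E\hat f\|_\mu^2$.

For scalar feedback, the coefficient of $v_n$ in $\hat f$ is $\sum_tc_{t,n}y_t$, where the $c_{t,n}$ depend only on the stimuli. Applying (3) to the target $v_n$ gives $\mathbb E\sum_tc_{t,n}v_n(s_t)=h(\lambda_n)$. By Cauchy–Schwarz, $\mathbb E\sum_tc_{t,n}^2\ge h(\lambda_n)^2/T$. For the zero task with independent scalar noise of unit variance, the error is thus at least $\sum_nh(\lambda_n)^2/T\ge N_T/(4T)$. □

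### 2.3 A limit for all learners

A high-dimensional Lipschitz code supplies many tasks that are hard to tell apart. We use Assouad's method [17]. Random linear images of a Lipschitz feature map also appear in the lower bound of Ref. [13].

**Lemma 3.** *$R^*(\mu,T)\ge M/16$.*

*Proof.* Take a task, and keep any finite number $k$ of its nonzero principal components. Shrink the $n^{th}$ to have mean square $\beta_n=\min(\lambda_n,1/T)$. The result $g=(g_1,\dots,g_k)$ is a task whose coordinates are orthogonal in $L^2(\mu)$.

Let $\varepsilon$ be an $m\times k$ matrix of independent random signs. Set $f_\varepsilon=\varepsilon g/(2\sqrt m)$, and use noise $N(0,I_m/m)$. Flipping $\varepsilon_{in}$ changes the law of the data by Kullback–Leibler divergence $T\beta_n/2\le1/2$. By Pinsker's inequality, any guess of $\varepsilon_{in}$ is wrong with probability at least $1/4$. The coefficient of $f_\varepsilon$ on the orthonormal function $\mathbf e_ig_n/\sqrt{\beta_n}$ is $\varepsilon_{in}\sqrt{\beta_n/(4m)}$. Every learner therefore has average error at least $\sum_n\beta_n/16$.

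As $m\to\infty$ we have $\varepsilon^\top\varepsilon/m\to I_k$, so $f_\varepsilon$ is a task with probability tending to 1. We may assume $\|\hat f\|_\mu\le1$, by projection. Since $\|f_\varepsilon\|_\mu\le1$ always, the exceptional $\varepsilon$ contribute $o(1)$ to the average error. Taking the supremum over $k$ and the original task finishes the proof. □

## 3. A single code for all ensembles

Let $\phi_*$ be a feature map for the kernel

$$K_*(s,s')=\sum_{k\ge0}(k+1)^{-2}\langle s,s'\rangle^k .$$

Our aim is to bound $B(\phi_*,f)$ by $CM\log T$. In sections 3.1–3.3 we assume that $\mu$ has finite support $X$, which we regard as a set of unit vectors in $\mathbb R^D$. No constant will depend on $X$ or $D$. Put $L=\log(4T)$, and let $J$ be the least integer with $4^J\ge T$.

It helps to imagine an observer who watches a stimulus $x$ through white noise. The observer sees $Y_t=tx+Z_t$, where $Z_t$ is Brownian motion in $\mathbb R^D$. Write $\mathbb P_x$ and $\mathbb E_x$ for the law of this path and its expectation, and $\mathbb P_0$ and $\mathbb E_0$ for pure noise. Let $\mathcal F_j$ be the $\sigma$-field generated by the path up to time $t_j=4^j$. On $\mathcal F_j$, the density of $\mathbb P_x$ with respect to $\mathbb P_0$ is

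$$p_j(x)=\exp\big(\langle x,Y_{t_j}\rangle-t_j/2\big).$$

A Gaussian integral gives, for complex $z$,

$$\mathbb E_0\big[p_j(x)^zp_j(x')^{1-z}\big]=\exp\big(-z(1-z)\,t_j\|x-x'\|^2/2\big).\tag{4}$$

In particular, the unit vectors $\Phi_j(x)=\sqrt{p_j(x)}\in L^2(\mathbb P_0)$ have inner products $\exp(-t_j\|x-x'\|^2/8)$, and $\Phi_j$ is $2^{j-1}$-Lipschitz.

### 3.1 Assigning a resolution to each stimulus

An arbitrary ensemble may be finely resolvable in some places and only coarsely in others. We work from fine to coarse, setting stimuli aside once they are well represented. For $j=J,J-1,\dots,0$, define in turn:

- $X_j$, the set of $x\in X$ at distance more than $2^{-j}$ from every point of $\bigcup_{k>j}\mathcal A_k$;
- $\psi_j=2^{-j}1_{X_j}\Phi_j$;
- $P_j$, the projection onto the eigenvectors of $\mathbb E_{x\sim\mu}[\psi_j\psi_j^\top]$ with eigenvalue at least $1/T$, and its rank $n_j\le T$;
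- $\mathcal A_j=\{x\in X_j:\|P_j\Phi_j(x)\|^2\ge1/2\}$.

Then $X_J=X$ and $X_{j-1}\subset X_j\setminus\mathcal A_j$. We set $X_j=\emptyset$ for $j<0$. The *level* of $x$ is $j(x)=\min\{j:x\in X_j\}$. If $j(x)\ge1$, then $x\notin X_{j(x)-1}$, so $x$ has an *anchor*:

$$x'\in\mathcal A_k,\qquad k\ge j(x),\qquad\|x-x'\|\le2^{1-j(x)}.\tag{5}$$

**Lemma 4.** *We have*

$$\frac1T\sum_jn_j+\int4^{-j(x)}d\mu(x)\le CM.\tag{6}$$

*For each $x\in X$, the closed ball of radius $4\sqrt L\,2^{-j(x)}$ around $x$ has mass at least $e^{-L}$. Finally, $Q:=\inf_n(n/T+\delta_n)$ satisfies $Q\le CLM$.*

*Proof.* Put $S=\sum_{j=0}^J4^{-j}\mu(X_j)$ and $\bar V=\sum_jV(\psi_j)$. Points of $X_{j-1}$ lie outside $\mathcal A_j$, so

$$V(\psi_j)=\frac{n_j}T+\|\psi_j-P_j\psi_j\|_\mu^2\ge\frac{n_j}T+\frac12\,4^{-j}\mu(X_{j-1}).$$

Hence $\sum_jn_j/T\le\bar V$ and $\int4^{-j(x)}d\mu\le S\le4^{-J}+8\bar V\le M+8\bar V$.

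To bound $\bar V$, we combine the different scales into four tasks. The function

$$r(x)=\min\Big\{1,\ \min_k\min_{x'\in\mathcal A_k}\max\big(2^{-k},\|x-x'\|\big)\Big\}$$

is 1-Lipschitz. By the definition of $X_{j(x)}$ and by (5), it satisfies $2^{-j(x)}\le r(x)\le2^{1-j(x)}$. Choose a 2-Lipschitz function $\chi$ with values in $[0,1]$, equal to 1 on $[1,4]$ and to 0 outside $(1/2,8)$. The map

$$\tilde\psi_j(x)=2^{-j}\chi\big(2^jr(x)\big)\Phi_j(x)$$

is $\tfrac52$-Lipschitz and agrees with $\psi_j$ on $X_j\setminus X_{j-2}$. Using its optimal projection $P$ in (1) gives

$$V(\psi_j)\le V(\tilde\psi_j)+4^{-j}\mu(X_{j-2}).$$

Within one residue class of $j$ modulo 4, the maps $\tilde\psi_j$ have disjoint supports. At any two points at most two of them are nonzero, so their direct sum is 4-Lipschitz. One quarter of this sum extends to a task. The sum of $V(\tilde\psi_j)$ over the class is therefore at most $16M$. Altogether,

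$$\bar V\le64M+S/16\le65M+\bar V/2,$$

which proves (6).

If $x'\in\mathcal A_k$, the definitions of $P_k$ and $\mathcal A_k$ give

$$\frac1{2T}\le\int\langle\psi_k(z),\Phi_k(x')\rangle^2d\mu(z)\le\int e^{-t_k\|z-x'\|^2/4}d\mu(z).$$

Points farther than $2\sqrt L\,2^{-k}$ from $x'$ contribute at most $1/(4T)$. The remaining points thus have mass at least $1/(4T)=e^{-L}$. The claim about balls follows from (5), and is trivial when $j(x)=0$.

For the last claim, take a maximal $4\sqrt L\,2^{-k}$-separated subset of $\mathcal A_k$, with $m$ points. The Gram matrix of their vectors $\Phi_k$ has off-diagonal entries at most $(4T)^{-2}$, so its norm is at most $1+m/(16T^2)$. Summing $\|P_k\Phi_k\|^2$ over these points gives $m/2\le n_k(1+m/(16T^2))$, and hence $m\le3n_k$. The union of these subsets, together with any one point of $X$, comes within $6\sqrt L\,2^{-j(x)}$ of each $x$. Now apply (6). □

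### 3.2 A common envelope for the likelihoods

Let $\kappa_k$ be the sum of the squares of an orthonormal basis of the range of $P_k$. It is a function of $Y_{t_k}$, and $\mathbb E_0\kappa_k=n_k$. Set

$$q=2^{12}\sum_k\kappa_k,\qquad q_j=\mathbb E_0[q\,|\,\mathcal F_j].$$

By (6), $\mathbb E_0q\le CTM$. We next show that $q_j$ usually exceeds the likelihood of each stimulus, at scales coarser than its level.

**Lemma 5.** *For $x\in X$ and $0\le j\le j(x)$, we have $\mathbb P_x\big(q_j<p_j(x)\big)\le C\,4^{j-j(x)}$.*

*Proof.* We may assume $j<j(x)$, so that $\theta=4^{j-j(x)}\le1/4$. Take an anchor $x'\in\mathcal A_k$. Then $t_j/t_k\le\theta$ and $t_j\|x-x'\|^2\le4\theta\le1$.

The function $u=P_k\Phi_k(x')$ has norm at most 1, so $u^2\le\kappa_k$ pointwise. Let $E$ be the event $\kappa_k\ge p_k(x')/16$. Outside $E$ we have $|u|\le\Phi_k(x')/4$, so

$$\tfrac12\le\mathbb E_0[u\,\Phi_k(x')]\le\tfrac14+\mathbb P_{x'}(E)^{1/2}.$$

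Thus $\mathbb P_{x'}(E)\ge1/16$. By the Markov property, $\mathbb P_{x'}(E|\mathcal F_j)=H(Y_{t_j})$ for some function $H$, and

$$q_j\ge2^8\,\mathbb E_0[1_Ep_k(x')|\mathcal F_j]=2^8p_j(x')H(Y_{t_j}).$$

It is enough to show that, with $\mathbb P_x$-probability at least $1-C\theta$, both $H(Y_{t_j})\ge1/32$ and $p_j(x')\ge p_j(x)/8$.

The function $H$ is an indicator convolved with a Gaussian of covariance $(t_k-t_j)I$. It is therefore $(t_k-t_j)^{-1/2}$-Lipschitz. The variable $H(t_jx'+Z_{t_j})$ has mean $\mathbb P_{x'}(E)$. By the Gaussian Poincaré inequality, its variance is at most $t_j/(t_k-t_j)$. Hence

$$\mathbb E_x\big(H(Y_{t_j})-\mathbb P_{x'}(E)\big)^2\le\frac{2t_j+2t_j^2\|x-x'\|^2}{t_k-t_j}\le6\theta,$$

and Markov's inequality gives the first requirement.

Under $\mathbb P_x$, the variable $\log(p_j(x')/p_j(x))$ has mean at least $-1/2$ and variance at most $4\theta$. Since $\log8>3/2$, Chebyshev's inequality gives the second. □

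### 3.3 Decomposing a task into successive corrections

Extend the task $f$ to all of $\mathbb R^D$. We write it as a sum of corrections, made as the observer's estimate of the stimulus improves. The observer's posterior is Eldan's stochastic localization process [18]. The next proof is an exponential-moment form of Duncan's relation between estimation error and information [19]. It shows that all scales together cost only one factor of $L$.

**Lemma 6.** *There are $\mathcal F_j$-measurable vectors $b_j$, $0\le j\le J$, such that $\sum_j4^j\|b_j\|^2\le CL$ on every path, and for every $x\in X$,*

$$\mathbb E_x\Big\|f(x)-\sum_{j\le j(x)}b_j\Big\|\le C\sqrt L\,2^{-j(x)}.$$

*Proof.* The posterior mean is $m_t=\int z\,e^{\langle z,Y_t\rangle}d\mu(z)\big/\int e^{\langle z,Y_t\rangle}d\mu(z)$. Fix $x$, and under $\mathbb P_x$ define

$$\Lambda_t=\int e^{\langle z-x,Z_t\rangle-t\|z-x\|^2/2}d\mu(z),\qquad I_t=\int_0^t\|m_u-x\|^2du .$$

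Itô's formula gives $d\Lambda_t=\Lambda_t\langle m_t-x,dZ_t\rangle$. Since $m_t$ is bounded, $\Lambda_t^{1/2}e^{I_t/8}$ is a martingale with mean 1. By Cauchy–Schwarz,

$$\mathbb E_xe^{I_t/16}\le\big(\mathbb E_x\Lambda_t^{-1/2}\big)^{1/2}.$$

Take $t=t_{j(x)}$. Restrict the integral defining $\Lambda_t$ to the ball of lemma 4, on which $t\|z-x\|^2\le16L$. Jensen's inequality then gives

$$\mathbb E_x\Lambda_t^{-1/2}\le e^{L/2}\max_{z\in\text{ball}}e^{3t\|z-x\|^2/8}\le e^{13L/2}.$$

Therefore $\mathbb P_x(I_t>100L)\le e^{-3L}$.

Let $\bar m_j$ be the average of $m_u$ over $t_j/4\le u\le t_j$. Put $\tilde b_0=f(\bar m_0)$, and $\tilde b_j=f(\bar m_j)-f(\bar m_{j-1})$ for $j\ge1$. When $I_t\le100L$, convexity and the Lipschitz bound give

$$\sum_{j\le j(x)}4^j\|\bar m_j-x\|^2\le\tfrac43I_t\le134L,\qquad\sum_{j\le j(x)}4^j\|\tilde b_j\|^2\le1+10\cdot134L\le1400L.$$

Define $b_j=\tilde b_j$ if $\sum_{i\le j}4^i\|\tilde b_i\|^2\le1400L$, and $b_j=0$ otherwise. This definition does not involve $x$, and it gives the first claim.

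When $I_t\le100L$, the sum $\sum_{j\le j(x)}b_j$ equals $f(\bar m_{j(x)})$, which is within $\sqrt{134L}\,2^{-j(x)}$ of $f(x)$. Otherwise it equals some $f(\bar m_i)$, which is within 2 of $f(x)$. Since $e^{-3L}\le2^{-J}$, the second claim follows. □

### 3.4 Building the readout

We can now prove the approximation theorem. We construct an auxiliary population whose cells are labelled by a path $Y$ and a threshold $v$ on its likelihood, in the manner of slice sampling [20]. Only cells with thresholds below the envelope receive a weight.

**Theorem 1.** *For every ensemble $\mu$, every task $f$ and every $T\ge2$,*

$$B(\phi_*,f)\le CM\log T.$$

*Moreover, $M\le Q\le CM\log T$.*

*Proof.* Suppose first that $\mu$ has finite support. Let $F(v)=3(1-v)(5v-1)$ on $[0,1]$, and $F(v)=0$ for $v>1$. Its primitive $G(v)=\int_0^vF$ satisfies $|G|\le3$, and $G(v)=1$ for $v\ge1$. Define

$$\Theta_j(x)=F\big(v/p_j(x)\big)\in L^2(\mathbb P_0\otimes dv),\qquad\Theta=\bigoplus_{j=0}^J2^{-j}\Theta_j,$$

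where $v$ ranges over $(0,\infty)$. Let $W$ integrate the $j^{th}$ block against $2^jb_j1_{v\le q_j}$. Because $b_j$ is $\mathcal F_j$-measurable,

$$\|W\|^2=\sum_j4^j\,\mathbb E_0\big[\|b_j\|^2q_j\big]=\mathbb E_0\Big[q\sum_j4^j\|b_j\|^2\Big]\le CLTM.$$

Integrating over $v$ gives $W\Theta(x)=\sum_j\mathbb E_x\big[b_j\,G(q_j/p_j(x))\big]$. We also have $\|b_j\|\le C\sqrt L\,2^{-j}$. Lemmas 5 and 6 therefore imply

$$\|f(x)-W\Theta(x)\|\le C\sqrt L\Big(2^{-j(x)}+\sum_{j\le j(x)}2^{-j}4^{j-j(x)}+\sum_{j>j(x)}2^{-j}\Big)\le C\sqrt L\,2^{-j(x)}.$$

By (6), $B(\Theta,f)\le CLM$.

Next we compare the kernel of $\Theta$ with $K_*$. For $z=\frac12+i\xi$, the Mellin transform of $F$ is

$$\hat F(\xi)=\int_0^1F(v)v^{z-1}dv=\frac{12i\xi}{z(z+1)(z+2)},\qquad\text{so}\qquad|\hat F(\xi)|^2\le\frac{144\,\xi^2}{(\frac14+\xi^2)^3}.$$

Put $\rho=\langle x,x'\rangle$. Plancherel's formula for the Mellin transform, followed by (4), gives

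$$\langle\Theta_j(x),\Theta_j(x')\rangle=\frac1{2\pi}\int_{-\infty}^\infty|\hat F(\xi)|^2e^{-4^j(1/4+\xi^2)(1-\rho)}d\xi .$$

Each $e^{-w(1-\rho)}$ with $w>0$ is a positive semidefinite kernel. Substituting $w=4^j(\frac14+\xi^2)$ yields

$$\langle\Theta(x),\Theta(x')\rangle\preceq C\sum_{j\ge0}2^j\int_{4^{j-1}}^\infty w^{-5/2}e^{-w(1-\rho)}dw\preceq C\int_{1/4}^\infty w^{-2}e^{-w(1-\rho)}dw .$$

The coefficient of $\rho^k$ in the last integral is $\int_{1/4}^\infty w^{k-2}e^{-w}dw/k!$. This is at most $1/(k(k-1))$ for $k\ge2$, and at most 4 for $k=0,1$. The kernel of $\Theta$ is thus $\preceq CK_*$, and (2) gives $B(\phi_*,f)\le CLM$.

For general $\mu$, choose finite-valued Borel maps $\pi_i:\mathcal S\to\mathcal S$ converging pointwise to the identity. Let $\mu_i$ be the law of $\pi_i(s)$. By (1), every task $g$ has $V(g\circ\pi_i)\le2V(g)+2\mathbb E_s\|\pi_i(s)-s\|^2$. Hence $M(\mu_i,T)\le3M$ for large $i$. The readouts $W_i$ constructed for $\mu_i$ then have bounded norms. Since $f$ and $\phi_*$ are bounded and continuous, $\|f-W_i\phi_*\|_\mu\le\|f-W_i\phi_*\|_{\mu_i}+o(1)$. This proves the bound on $B$.

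The bound on $Q$ in lemma 4 extends in the same way, since $Q(\mu)\le2Q(\mu_i)+o(1)$. Finally, $M\le Q$ follows from (1), by letting $U$ be spanned by the indicators of the Voronoi cells of $n$ points. □

### 3.5 Near-optimal learning without tuning

**Theorem 2.** *Let $A\ge1$ and $T\ge2$. Suppose an isotropic code has $(k+1)^2a_k\le A$ for all $k$, and $(k+1)^2a_k\ge1/A$ for $k\le T$. Under the standard schedule, for every ensemble $\mu$,*

$$R(\mu,T)\le CA\,M(\mu,T)\log T\le16\,CA\,R^*(\mu,T)\log T .$$

*In particular, every critical code is universal.*

*Proof.* The degrees $k>T$ contribute at most $1/T$ to $\|\phi_*(s)\|^2$. Deleting them therefore increases $B(\phi_*,f)$ by at most a factor 3. By (2) and theorem 1, $B(\phi,f)\le CAM\log T$.

For the variance, split $\phi_*$ into blocks of degrees $2^j\le k+1<2^{j+1}$. The $j^{th}$ block has squared norm at most $2^{-j}$. It is a task, because with $\rho=\langle s,s'\rangle$,

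$$2\sum_{k\in\text{block}}\frac{1-\rho^k}{(k+1)^2}\le2(1-\rho)\sum_{k\in\text{block}}\frac1{k+1}\le\|s-s'\|^2 .$$

Each block with $2^j\le T$ contributes at most $M$ to $V(\phi_*)$, and the others together contribute at most $2/T$. Hence $V(\phi)\le AV(\phi_*)\le CAM\log T$. Lemmas 1 and 3 finish the proof. □

A small change makes the code Lipschitz, so smoothness and universality are compatible.

**Corollary 2.1.** *There is a 1-Lipschitz code with $R(\mu,T)\le C\log^3T\cdot R^*(\mu,T)$ for all $\mu$ and $T\ge2$.*

*Proof.* Take $a_k=c(k+1)^{-2}\log^{-2}(k+2)$, with $c$ chosen so that $\sum_k(k+1)a_k=1$. The inequality $1-\rho^k\le k(1-\rho)$ shows that the code is 1-Lipschitz. Theorem 2 applies with $A=C\log^2T$. □

**Example 1.** For a critical code, no schedule can remove the logarithm. Let $T$ be large, $n=\lceil C'T/\log T\rceil$ and $D=\lceil16\log n\rceil$. There are $n$ unit vectors $x_i\in\mathbb R^D$ at mutual distance at least 1, since a pair of normalized random sign vectors fails this condition with probability at most $e^{-D/8}\le n^{-2}$. Let $\mu$ be uniform on them. Lemma 1, applied to the code $x_i\mapsto\mathbf e_i$, gives $R^*(\mu,T)\le6n/T=O(1/\log T)$.

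For a small absolute $\epsilon>0$, the polynomials of degree at most $\epsilon D$ in $D$ variables have dimension at most $(e+e/\epsilon)^{\epsilon D}\le\sqrt n$. The eigenvalues of a critical code beyond the first $\sqrt n$ therefore sum to at most $A/(\epsilon D)$. For large enough $C'$, it follows that $N_T\le\sqrt n+2TA/(\epsilon D)\le n/2$.

The task $x_i\mapsto\mathbf e_i/\sqrt2$ has $n$ eigenvalues equal to $1/(2n)$. Lemma 2 now gives $R(\mu,T)\ge1/16$. The ratio $R/R^*$ is thus at least a constant times $\log T$.

## 4. Efficiency forces the power law

We now turn from constructing a good code to describing the spectra of all of them. If $\mu$ has dimension $d$, then $Q=T^{-2/(d+2)+o(1)}$. Lemma 3 and theorems 1 and 2 give

$$M(\mu,T)=T^{-2/(d+2)+o(1)},\qquad R^*(\mu,T)=T^{-2/(d+2)+o(1)}.\tag{7}$$

**Theorem 3.** *Suppose a code and schedule are efficient on an ensemble $\mu$ of dimension $d$. Then the eigenspectrum on $\mu$ satisfies $\lambda_n\ge n^{-1-2/d-o(1)}$. Suppose in addition that either*

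*(a) the same code and schedule are efficient on ensembles of arbitrarily large finite dimension, or*

*(b) the code is Lipschitz.*

*Then*

$$\lambda_n=n^{-1-2/d+o(1)}.$$

*Proof.* We first count the components that are learned. Lemma 2 and (7) give $N_T\le4TR(\mu,T)\le T^{d/(d+2)+o(1)}$.

For the reverse bound, fix $\epsilon\in(0,1)$ and let $T'=\lceil T^{1-\epsilon}\rceil$. Using $U_T$ in (1), and applying lemma 2,

$$M(\mu,T')\le N_T/T'+4R(\mu,T).$$

By (7) and efficiency, the last term is eventually at most half of the left side. Hence $N_T\ge T^{(1-\epsilon)d/(d+2)-o(1)}$. Since $\epsilon$ was arbitrary,

$$N_T=T^{d/(d+2)+o(1)}.\tag{8}$$

Now take $T=\lceil n^{(1+\epsilon)(1+2/d)}\rceil$. For large $n$, (8) gives $N_T\ge n$, so $\lambda_n\ge\tau_T\ge1/(2T)$. This proves the lower bound.

Assume (a). On every ensemble the eigenvalues sum to at most 1, so $\tau_T\le1/N_T$. Applying (8) to an ensemble of dimension $d'$ gives $\tau_T\le T^{-d'/(d'+2)+o(1)}$. But $\tau_T$ does not depend on the ensemble, and $d'$ can be arbitrarily large. Therefore $\tau_T=T^{-1+o(1)}$.

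Return to $\mu$, and take $T=\lceil n^{(1-\epsilon)(1+2/d)}\rceil$. For large $n$ we have $N_T<n$, so

$$\lambda_n<\tau_T=n^{-(1-\epsilon)(1+2/d)+o(1)} .$$

This proves the upper bound.

Under (b) we use the argument of Ref. [1], theorem 4. If the Lipschitz constant is $c$, approximation by $n$ response vectors gives $n\lambda_{2n}\le\sum_{i>n}\lambda_i\le c^2\delta_n$. □

Combining theorems 2 and 3 gives our main conclusion.

**Corollary 3.1.** *Universal codes exist. Every universal code has eigenspectrum $\lambda_n=n^{-1-2/d+o(1)}$ on every ensemble of dimension $d$, for every $d\in(0,\infty)$.*

*Proof.* Uniform distributions on spheres supply the ensembles required by condition (a). □

For isotropic codes, a form of smoothness now follows from efficient learning.

**Corollary 3.2.** *A universal isotropic code is Hölder continuous of every order less than 1.*

*Proof.* On a great circle the kernel is $\sum_{m\in\mathbb Z}c_me^{im\theta}$, and the $c_m$ are its eigenvalues for the uniform ensemble. We have $c_{m+2}\le c_m$ for $m\ge0$, because the same holds for each $\cos^k\theta$. Hence $c_m\le\lambda_{\lfloor m/2\rfloor+1}=m^{-3+o(1)}$. Two stimuli at angle $\theta$ therefore have squared response distance $2\sum_mc_m(1-\cos m\theta)=O(\theta^{2-\epsilon})$, for every $\epsilon>0$. □

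**Example 2.** Let cell $c$ have independent standard Gaussian weights $w_c$, and fire at a rate proportional to $\sigma(\langle w_c,s\rangle)$. Take $\sigma(z)=z^p1_{z>0}$ with $p\ge0$, and view the response as a vector in $L^2$ of the weight distribution. Integer $p$ gives the arc-cosine kernels [21]. We claim that *this code is universal if and only if $p=1/2$.*

Let $p=1/2$, and let $z$ be standard Gaussian. The Hermite expansion shows that the code is isotropic, with $a_k=h_k^2/k!$ and $h_k=\mathbb E[\sigma(z)\mathrm{He}_k(z)]$. Multiply the identity $z\sigma'=\sigma/2$ by $\mathrm{He}_k$ and use Gaussian integration by parts. This gives $h_{k+2}=(\frac12-k)h_k$. Since $h_0,h_1>0$, every $a_k$ is positive, and

$$\frac{a_{k+2}}{a_k}=\frac{(k-\frac12)^2}{(k+1)(k+2)}=1-\frac4k+O(k^{-2}).$$

The code is therefore critical, and theorem 2 applies.

For general $p$, consider the uniform ensemble on a great circle. The eigenvalues are proportional to $\gamma_{|m|}^2$, where $\gamma_m=\int_{-\pi/2}^{\pi/2}\cos^p\theta\cos m\theta\,d\theta$. Integrating the derivative of $\cos^{p+1}\theta\,\sin((m+1)\theta)$ gives

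$$(m+p+2)\gamma_{m+2}=(p-m)\gamma_m .$$

We have $\gamma_0,\gamma_1>0$, and the recursion terminates for at most one parity of $m$. Along any parity where it does not terminate, $|\gamma_m|\asymp m^{-1-p}$. Thus $\lambda_n\asymp n^{-2-2p}$, and corollary 3.1 requires $2+2p=3$.

Threshold units and rectified linear units both fail, whatever the schedule. The exponent that succeeds is the square-root onset of firing in a type I neuron [22].

## 5. Implications for finite populations

Stringer et al. showed that a large random sample of cells can stand in for a population of finite variance (Ref. [1], theorem 6). For the square-root code we can say how many cells are enough for learning, whatever the ensemble.

**Theorem 4.** *Draw $N_c\ge T\log T$ cells independently from example 2, with $p=1/2$. Let $\psi(s)=N_c^{-1/2}\big(\sigma(\langle w_c,s\rangle)\big)_{c\le N_c}$, and use the normalized code $\psi/\max(1,\|\psi\|)$ with the standard schedule. For every ensemble, task and noise distribution, the error averaged over cells and trials is at most $C\log T\cdot R^*(\mu,T)$.*

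*Proof.* Let $\phi$ be the code of the infinite population, and put $\zeta=1/\max(1,\|\psi\|)$. Multiplying by $\zeta$ cannot increase eigenvalues. The expected kernel of $\psi$ is that of $\phi$, so using the optimal $U$ for $\phi$ in (1) gives $\mathbb EV(\zeta\psi)\le V(\phi)$.

A readout of $\phi$ has the form $g(s)=\mathbb E_w[a(w)\sigma(\langle w,s\rangle)]$, with $\|W\|^2=\mathbb E_w\|a(w)\|^2$. Let $r(w)=\mathbb E_s\langle w,s\rangle_+$. Jensen's inequality gives $\mathbb E_we^{2r}\le C$. Set $a(w)$ to zero wherever $r(w)>\log T$. By Cauchy–Schwarz, the resulting change in $g$ has squared norm at most

$$\|W\|^2\,\mathbb E_w[r\,1_{r>\log T}]\le C\|W\|^2/T.$$

Now replace $\mathbb E_w$ by the average over the sampled cells. This gives a readout $\tilde g$ of $\psi$ whose weights have mean squared norm at most $\|W\|^2$. Sampling adds mean squared error at most $\|W\|^2\log T/N_c\le\|W\|^2/T$.

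Finally, $\|f-\zeta\tilde g\|\le\|f-\tilde g\|+(1-\zeta)$ pointwise. Since $\mathbb E\|\psi(s)\|^2\le1$, we have $\mathbb E(1-\zeta(s))^2\le\operatorname{Var}\|\psi(s)\|^2\le1/N_c$. Thus $\mathbb EB(\zeta\psi,f)\le CB(\phi,f)+C/T$. The result follows from lemmas 1 and 3, and the bounds on $B$ and $V$ in the proof of theorem 2. □

These results concern a model, and we end by noting its limits. The benchmark $R^*$ allows vector-valued tasks. Our error bounds also hold for scalar tasks, but a learner restricted to those may do better on high-dimensional ensembles. Theorem 3 covers schedules fixed in advance, and does not cover replay, momentum or learning rates adapted to the data. The power law is necessary for universality, but we do not claim that every code with this spectrum is universal. Nor do we claim that cortex obtains its spectrum from square-root neurons, and the measured exponents themselves remain under discussion [23].

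Within the model, a fixed population and a fixed delta rule can learn nearly optimally on every stimulus ensemble. They can do so only if the eigenspectrum has exponent $1+2/d$ in every dimension $d$.
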